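# Auxiliary Particle Filters with Improper Auxiliary Distributions

Claude

*Autonomous unpublished manuscript*

## Summary

The Auxiliary Particle Filter (APF) can be analysed as an ordinary particle filter for a sequence of auxiliary distributions. We ask what it does when its first-stage weights are not integrable, so that these distributions do not exist. We consider a fixed finite observation record, positive weights and multinomial resampling. The $N$-particle APF is consistent on the path space if and only if the weighted average of its first-stage weights is $o(N)$ in probability at every step. The usual central limit theorem then survives with a random normalisation, provided that its variance terms are finite once the auxiliary normalising constants are removed. A moment of order $k/(k+1)$ of the cumulative weight at each step $k$ suffices for consistency, and this order cannot be lowered. Finally, the adapted filter of Pitt and Shephard (1999) for stochastic volatility is inconsistent, for all nonzero observations, when the autoregressive coefficient lies in $(1/2,1)$. Its second-stage weights are bounded, yet from time 2 onwards its estimate of the log-volatility tends to infinity with $N$.

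**Key words:** Central limit theorem, Improper distributions, Particle filtering, Stochastic volatility.

## 1. Introduction

Johansen and Doucet [7] interpret the APF of [1, 10] as a standard particle filter for the distributions
$$\hat p(x_{1:k}|y_{1:k+1})\propto p(x_{1:k}|y_{1:k})\,\hat p(y_{k+1}|x_k),\tag{1.1}$$
where the first-stage weight $\hat p(y_{k+1}|x_k)$ approximates the predictive likelihood. They deduce that this approximation should be diffuse enough to bound the second-stage weights. That guideline constrains it only from below. If it is too large in the tails, the right side of (1.1) has infinite mass. The algorithm still runs, and its likelihood estimate is still unbiased, but there is no auxiliary distribution for it to approximate. Our purpose is to determine whether it still converges.

In section 2 we give a necessary and sufficient condition for consistency, a central limit theorem which does not require (1.1) to be proper, and a sharp moment condition. In section 3 we show that a standard construction of the APF produces improper auxiliary distributions, sometimes with consistent estimates and sometimes without. The proofs are in the appendices.

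## 2. Filtering with Improper Auxiliary Distributions

### 2.1 Background

Consider a state-space model on a standard Borel space $\mathcal X$, with transition density $f$, likelihood $g$ and fixed observations $y_{1:t}$. Write $\pi_k$ for the posterior law of $X_{1:k}$ given $y_{1:k}$, and $q_k$ for the proposal at time $k$. Set
$$w_k=\frac{f(x_k|x_{k-1})\,g(y_k|x_k)}{q_k(x_k|x_{k-1})\,p(y_k|y_{1:k-1})},\qquad V_k=\hat p(y_{k+1}|x_k),\qquad \widetilde w_k=\frac{w_k}{V_{k-1}}.$$
At time 1, $f$ denotes the initial density and $V_0=1$. The $V_k$ and $\widetilde w_k$ are the first-stage and second-stage weights. We assume throughout that $0<w_k,V_k<\infty$. If $Q_k\psi(x_{1:k-1})=\int w_k\psi\,q_k(dx_k|x_{k-1})$, then $\pi_k=\pi_{k-1}Q_k$, where $\pi_0$ is the unit mass on the empty path.

The distribution (1.1) is proper exactly when $\pi_k(V_k)<\infty$. The central limit theorem of [7], obtained from [2, 4], presupposes this, and the independent analysis of [6] assumes $\pi_k(V_k^2)<\infty$. The general weak laws of [5] and [11, Theorem 3.1] allow unbounded weights, but require proper intermediate targets. We know of no earlier limit theorem for the APF with $\pi_k(V_k)=\infty$.

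### 2.2 The Algorithm

We study the single-stage APF of [1], started from $\pi_0^N=\pi_0$. Particles $X_k^i$ are paths of length $k$.

**At time $k\ge1$**, given $\pi^N_{k-1}=\sum_aW_{k-1}^a\delta_{X_{k-1}^a}$:

1. Compute $S_{k-1}=\pi_{k-1}^N(V_{k-1})$ and $p_{k-1}^a=W_{k-1}^aV_{k-1}(X_{k-1}^a)/S_{k-1}$.
2. Independently for $i=1:N$, select an ancestor $a$ with probability $p_{k-1}^a$ and extend its path using $q_k$ to obtain $X_k^i$.
3. Compute normalised weights $W_k^i\propto\widetilde w_k(X_k^i)$.

Let $\mathcal F_k$ be the history up to time $k$, and $\rho_k^N$ the law of $X_k^i$ given $\mathcal F_{k-1}$. Define
$$n_k=\frac N{S_{k-1}},\qquad \lambda_k^N=\frac1{n_k}\sum_{i=1}^N\widetilde w_k(X_k^i)\delta_{X_k^i},\qquad Z_k=\prod_{j=1}^k\lambda_j^N(1).$$
Then $\pi_k^N=\lambda_k^N/\lambda_k^N(1)$, and $Z_k$ is the usual estimate of $p(y_{1:k})$ divided by its true value.

The conditional expected number of ancestors selected from a set $B$ is $n_k\pi_{k-1}^N(V_{k-1}1_B)$. Thus $n_k$ measures how many particles are spent on the body of the posterior, where $V_{k-1}$ is moderate.

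### 2.3 Convergence Results

Limits of random variables are in probability as $N\to\infty$, except that $\Rightarrow$ denotes convergence in distribution.

#### 2.3.1 Weak Law of Large Numbers

**Theorem 2.3.1.** *The following are equivalent:*

*(a) $\pi_t^N(\varphi)\to\pi_t(\varphi)$ for every bounded measurable $\varphi:\mathcal X^t\to\mathbb R$;*

*(b) $Z_t\to1$;*

*(c) $n_k\to\infty$ for $k=1,\dots,t$.*

*When they hold, $Z_k\to1$ and $\pi_k^N(\psi)\to\pi_k(\psi)$ for all $k\le t$ and $\psi\in L^1(\pi_k)$.*

We then call the APF *consistent at time $t$*. The first-stage normalising constants $S_k$ may therefore diverge, as long as they do so more slowly than $N$.

#### 2.3.2 Central Limit Theorem

For $\varphi\in L^1(\pi_t)$, set
$$h_t=\varphi-\pi_t(\varphi),\qquad h_{k-1}=Q_kh_k,\qquad v_k=\pi_k(\widetilde w_kh_k^2).$$
In this notation the asymptotic variance in [7, (2.7)] is $\sum_k\pi_{k-1}(V_{k-1})v_k$. If the likelihoods and second-stage weights are bounded, the Cauchy–Schwarz inequality shows that every $v_k$ is finite for $\varphi\in L^2(\pi_t)$. Only the factors $\pi_{k-1}(V_{k-1})$ can then be infinite. The next result replaces them by the values $S_{k-1}$ which the algorithm computes.

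**Theorem 2.3.2 (CLT).** *Suppose that the APF is consistent at time $t$, that $\varphi\in L^1(\pi_t)$ is not almost surely constant, and that $v_1,\dots,v_t$ are finite. Then*
$$\frac{\pi_t^N(\varphi)-\pi_t(\varphi)}{\Sigma_N}\Rightarrow\mathcal N(0,1),\qquad \Sigma_N^2=\frac1N\sum_{k=1}^tS_{k-1}v_k=\sum_{k=1}^t\frac{v_k}{n_k}.$$
*If also $\Sigma_N/b_N\Rightarrow\Sigma$ for constants $b_N>0$ and a random variable $\Sigma\in(0,\infty)$, then $(\pi_t^N(\varphi)-\pi_t(\varphi))/b_N\Rightarrow\Sigma\zeta$, where $\zeta$ is standard normal and independent of $\Sigma$.*

The difficulty is that $\Sigma_N$ can remain random in the limit, and depends on particles generated after the early errors were made. We prove asymptotic independence by perturbing the algorithm. A small change of the sampling laws shifts the normalised local errors by a fixed amount, while a coupling shows that it changes each $n_k$ only by a factor $1+o_P(1)$.

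#### 2.3.3 Moment Conditions and Rates

Let $\mathbb E_q$ denote expectation for one path drawn from $q_1,q_2,\dots$ without resampling, and put
$$H_k(\beta)=\mathbb E_q\big[(w_1\cdots w_kV_k)^\beta\big],\qquad \beta>0.$$
The distribution (1.1) is proper when $H_k(1)<\infty$. Consistency requires less.

**Theorem 2.3.3.**

*(i) If $H_k\big(k/(k+1)\big)<\infty$ for $1\le k<t$, the APF is consistent at time $t$.*

*(ii) For each $t\ge2$ there is an APF with bounded second-stage weights which is inconsistent at time $t$, although $H_k(\beta)<\infty$ for all $k<t$ and all $\beta<(t-1)/t$.*

*(iii) The APF is consistent at time 2 if and only if $\sqrt u\;q_1(w_1V_1>u)\to0$ as $u\to\infty$.*

The threshold rises with $k$ because resampling can act as a splitting method. In $k$ steps it can reach paths of proposal probability $N^{-k}$, whose first-stage weights then compete with the rest of the population. Moments of every order below one suffice for all horizons, but no single order below one does.

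When the weights have power tails, the rates can be found exactly.

**Proposition 2.3.4.** *Let $t\ge2$, $1/2<\beta<1$ and $r=1/\beta-1$. Suppose that for each $k<t$ there are positive functions $c_k,C_k$ such that $\pi_{k-1}(V_{k-1}^{1-\beta}C_k)<\infty$ and*
$$\sup_{u>0}u^\beta q_k(w_kV_k>u\,|\,x_{k-1})\le C_k(x_{k-1}),\qquad \lim_{u\to\infty}u^\beta q_k(w_kV_k>u\,|\,x_{k-1})=c_k(x_{k-1}).$$
*Then the APF is consistent at time $t$. For $k\le t$, the ratio $n_k/N^{\gamma_k}$ converges in distribution to a positive finite limit, where*
$$\gamma_k=1-r+\dots+(-r)^{k-1}=\beta\{1-(-r)^k\}.$$
*If $\varphi$ is as in Theorem 2.3.2 and $v_2>0$, then $N^{1-1/(2\beta)}(\pi_t^N(\varphi)-\pi_t(\varphi))$ converges in distribution to a nondegenerate symmetric stable law of index $2\beta$.*

Here (1.1) is improper for every $k<t$. The exponents oscillate about $\beta$: a large effective sample finds extreme first-stage weights, which make the next effective sample small. The tail assumptions hold, for example, for independent states with $w_k=1$ and $V_k(X_k)$ Pareto of index $\beta$.

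## 3. Examples

Suppose that $X_k|x_{k-1}\sim\mathcal N(m,\sigma^2)$, where $m=\alpha x_{k-1}$, and that $\log g(y_k|\cdot)$ is concave with derivative $a_k$. Pitt and Shephard [10] replace the log-likelihood by its tangent at $m$. This gives
$$q_k(\cdot|x_{k-1})=\mathcal N\big(m+\sigma^2a_k(m),\sigma^2\big),\qquad V_{k-1}(x_{k-1})=g(y_k|m)\,e^{\sigma^2a_k(m)^2/2}.\tag{3.1}$$
The tangent lies above the log-likelihood, so $\widetilde w_k$ is bounded and the guideline of [7] is satisfied.

### 3.1 A Linear Gaussian Model

Let $Y_2|x_2\sim\mathcal N(x_2,\tau^2)$, and let $q_1=\pi_1$ be Gaussian with variance $s^2$. Then
$$V_1(x)\propto\exp\{(\sigma^2-\tau^2)(y_2-\alpha x)^2/(2\tau^4)\}.$$
With $R=\alpha^2s^2(\sigma^2-\tau^2)/\tau^4$, we have $H_1(\beta)<\infty$ exactly when $\beta R<1$. The auxiliary distribution is improper for $R\ge1$. By Theorem 2.3.3(i) and (iii), the APF is consistent at time 2 for $R<2$ and inconsistent for $R>2$.

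### 3.2 Stochastic Volatility

Now let $X_1\sim\mathcal N(0,\sigma_1^2)$ and $Y_k|x_k\sim\mathcal N(0,e^{x_k})$, with $|\alpha|<1$ and $\sigma,\sigma_1>0$. Here $a_k(m)=(y_k^2e^{-m}-1)/2$. At time 1 we use the proposal in (3.1) with $m=0$ and $\sigma_1$ in place of $\sigma$.

Smith and Santos [12] showed that this filter can break down on series containing extreme outliers, and recommended a second-order expansion. The following result shows that, as $N$ grows, no outlier is needed.

**Theorem 3.2.1.** *Let $t\ge2$ and suppose that $y_1,\dots,y_t$ are nonzero.*

*(i) The APF (3.1) is consistent at time $t$ if and only if either $0\le\alpha<1/2$, or $\alpha=1/2$ and $\sigma^2y_{k+1}^4\le4y_k^2$ for all $k<t$.*

*(ii) Suppose that $1/2<\alpha<1$. Let $x_*=\min_iX_1^i$ and*
$$L_N=\tfrac12\sigma^2y_2^2e^{-\alpha x_*}=\exp\big\{(\alpha\sigma_1+o_P(1))\sqrt{2\log N}\big\}.$$
*With probability tending to one, every particle at time 2 descends from $x_*$. Moreover,*
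$$\int x_t\,\pi_t^N(dx_{1:t})=(1+o_P(1))\,\alpha^{t-2}L_N,\qquad \log Z_t=-(1+o_P(1))\frac{L_N^2}{2\sigma^2}.$$

Thus, for the values of $\alpha$ close to one which are usual in applications, the estimated log-volatility diverges. The likelihood estimate, although unbiased, tends to zero in probability faster than any power of $N$.

**Remark.** The original algorithm of [10] resamples twice at each time. With $N$ draws in both stages it is also inconsistent under the assumptions of part (ii), as shown in appendix C.

## 4. Discussion and Extension

Bounded second-stage weights do not ensure that an APF converges. Its first-stage weights must also be controlled from above, and the quantity to monitor is $n_k$, which the algorithm already provides. Capping each $V_k$ at a constant always restores consistency, by Theorem 2.3.1. It may destroy the bound on $\widetilde w_k$, however, so finiteness of the $v_k$ must then be checked again.

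The general arguments in appendices A and B use only the relation $\pi_k=\pi_{k-1}Q_k$ and positive finite weights. They do not require the proposals to have densities. They therefore also cover the auxiliary SMC samplers of [7, section 3], with positive finite weights and estimates formed before resampling. One takes the usual extended targets on the path space and lets $V_k$ be the density of the auxiliary measure with respect to the target.

## A. Consistency Proofs

The definition of the algorithm gives
$$N\rho_k^N(\widetilde w_k\psi)=n_k\,\pi_{k-1}^N(Q_k\psi).\tag{A.1}$$
By conditional independence,
$$\mathbb E[\lambda_k^N(\psi)|\mathcal F_{k-1}]=\pi_{k-1}^N(Q_k\psi),\qquad \operatorname{Var}[\lambda_k^N(\psi)|\mathcal F_{k-1}]\le\frac{\pi_{k-1}^N\big(Q_k(\widetilde w_k\psi^2)\big)}{n_k}.\tag{A.2}$$
Iterating the first identity yields the familiar unbiasedness property
$$\mathbb E[Z_k\pi_k^N(\psi)]=\pi_k(\psi),\qquad\psi\ge0.\tag{A.3}$$
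In particular, the particles almost surely avoid any given $\pi_k$-null set.

### A.1 Proof of Theorem 2.3.1

*Sufficiency of (c).* We use induction and truncation, as in [5]. Suppose that $\pi_{k-1}^N$ converges to $\pi_{k-1}$ on integrable functions, which is trivial for $k=1$. Take $0\le\psi\in L^1(\pi_k)$ and put $\psi_M=\psi1\{\widetilde w_k\psi\le M\}$.

By (A.2), the conditional mean of $\lambda_k^N(\psi_M)$ tends to $\pi_k(\psi_M)$. Its conditional variance is at most $Mn_k^{-1}\pi_{k-1}^N(Q_k\psi)\to0$. The nonnegative remainder $\lambda_k^N(\psi-\psi_M)$ has conditional mean tending to $\pi_k(\psi-\psi_M)$, which vanishes as $M\to\infty$. The conditional Chebyshev and Markov inequalities therefore give $\lambda_k^N(\psi)\to\pi_k(\psi)$. Taking $\psi=1$ and normalising completes the induction. This proves (a), (b) and the last assertion.

*Necessity of (c).* Let $k+1\le t$ be the first index at which (c) fails. Since $n_1=N$, we have $k\ge1$, and the preceding argument applies up to time $k$. There are $C,\delta>0$ such that $\mathbb P(n_{k+1}\le C)\ge\delta$ along a subsequence, to which we restrict attention.

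Choose $M$ with $\pi_t(V_k>M)<1/8$, and let $B=\{V_k\le M\}$. A single draw at time $k+1$ selects an ancestor in $B$ with probability $p\le Mn_{k+1}/N$. Let $E$ be the event that no draw does so. On $\{n_{k+1}\le C\}$,
$$\mathbb P(E|\mathcal F_k)\ge(1-MC/N)^N\longrightarrow e^{-MC}.$$
On $E$ we have $\pi_t^N(B)=0$, whereas $\pi_t(B)>7/8$. Hence (a) fails.

Given $\mathcal F_k$ and $E$, the new particles are independent with law $\rho_{k+1}^N(\cdot|B^c)$. By (A.1) and (A.2),
$$\mathbb E[Z_t|\mathcal F_k,E]=\frac{Z_k\,\pi_k^N(1_{B^c}Q_{k+1}\cdots Q_t1)}{1-p}.$$
The numerator tends to $\pi_t(B^c)<1/8$. For large $N$, therefore, with probability at least $\delta/2$ we have $n_{k+1}\le C$ and this expectation is at most $1/4$. Markov's inequality gives $\liminf\mathbb P(Z_t\le1/2)\ge\delta e^{-MC}/4$, so (b) fails. ∎

### A.2 Proof of Theorem 2.3.3

Let $\omega_k^i=Z_kW_k^i$, with weight one for the empty path. If particle $i$ has ancestor $a$, then
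$$\omega_k^i=\frac{\omega_{k-1}^a\,w_k(X_k^i)}{Np_{k-1}^a}.\tag{A.4}$$

*Part (i).* We use fractional moments, a standard device for multiplicative cascades [8]. For $0<\beta<1$ and $\psi\ge0$, (A.4) gives
$$\mathbb E\Big[\sum_i\big(\omega_k^i\psi(X_k^i)\big)^\beta\Big|\mathcal F_{k-1}\Big]=\sum_a(Np_{k-1}^a)^{1-\beta}(\omega_{k-1}^a)^\beta\int(w_k\psi)^\beta q_k(dx_k|X_{k-1}^a).$$
Bound each $p_{k-1}^a$ by one and iterate. Subadditivity of $x\mapsto x^\beta$ then yields
$$\mathbb E\big[(Z_k\pi_k^N(\psi))^\beta\big]\le N^{k(1-\beta)}\,\mathbb E_q\big[(w_1\cdots w_k\psi)^\beta\big].$$
Take $\beta=k/(k+1)$, so that $k(1-\beta)=\beta$, and $\psi=V_k1\{V_k>M\}$. We obtain
$$\sup_N\mathbb E\big[(Z_k\pi_k^N(\psi)/N)^\beta\big]\le\mathbb E_q\big[(w_1\cdots w_kV_k)^\beta;V_k>M\big],$$
which vanishes as $M\to\infty$. If the APF is consistent at time $k$, then $Z_k\to1$. Since $1/n_{k+1}\le M/N+\pi_k^N(\psi)/N$, it follows that $n_{k+1}\to\infty$. Induction from $n_1=N$ proves the claim.

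*Part (ii).* Put $s=t-1$. Let $U_1,U_2,\dots$ be independent positive integers with $\mathbb P(U_j\ge m)=1/m$ for integers $m\ge1$, and let $X_j=\min(U_1,\dots,U_j)$. Take uninformative observations and the prior transitions as proposals, so that $w_j=1$. For $j\le s$ set
$$V_j(x)=x^{j+j/s}.$$
Then $\widetilde w_j\le1$. Since $\mathbb P(X_j\ge m)=m^{-j}$, we have $H_j(\beta)<\infty$ for all $\beta<s/(s+1)$.

The event $A=\{N\le\max_iX_1^i<2N\}$ has probability tending to $e^{-1/2}-e^{-1}$. Let $A_j$ be the event that $A$ occurs and some particle at time $j$ has current state at least $N$. We show by induction that $\liminf\mathbb P(A_j)>0$ for $j\le s$, starting from $A_1=A$.

On $A$, all states at all times are below $2N$. By (A.3),
$$\mathbb E[Z_jS_j;A]\le\mathbb E[V_j(X_j);X_j<2N]\le j\sum_{m<2N}m^{j/s-1}\le CN^{j/s}.$$
For a sufficiently large constant $K$, the event $A_j\cap\{Z_jS_j\le KN^{j/s}\}$ therefore still has probability bounded away from zero. By (A.4), every $\omega_j^i$ is at least $N^{-j}$. On this event, a particle with state at least $N$ is thus selected with probability
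$$\frac{\omega_j^iV_j(X_j^i)}{Z_jS_j}\ge\frac1K.$$
Each of its offspring has state at least $N$ with probability $1/N$. Hence $A_{j+1}$ has conditional probability at least $1-e^{-1/K}$, completing the induction.

On $A_s$ we have $Z_sS_s\ge N^{-s}N^{s+1}=N$, so $n_t\le Z_s$. As $\mathbb EZ_s=1$, the variable $n_t$ cannot tend to infinity in probability.

*Part (iii).* Let $T_i=(w_1V_1)(X_1^i)$. Since $Z_1\to1$, consistency at time 2 is equivalent to $N^{-2}\sum_iT_i\to0$. This implies $\mathbb P(\max_iT_i>N^2)\to0$, hence $N\mathbb P(T_1>N^2)\to0$, and the tail condition follows by monotonicity. Conversely, the tail condition gives both $N\mathbb P(T_1>N^2)\to0$ and
$$\mathbb E\Big[N^{-2}\sum_i(T_i\wedge N^2)\Big]=\frac1N\int_0^{N^2}\mathbb P(T_1>u)\,du\to0.\qquad∎$$

## B. Fluctuation Proofs

### B.1 A Coupling Lemma

A *perturbed run* follows the algorithm of section 2.2 with one change. At each step, its $N$ pairs (ancestor index, new state) are drawn independently from a law whose density, relative to the prescribed law, lies in $[1-\varepsilon_N,1+\varepsilon_N]$. This density may depend on the past of that run. We mark its quantities with primes.

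**Lemma B.1.1.** *If $\varepsilon_N\to0$, an ordinary run and a perturbed run can be coupled so that $n_k'/n_k\to1$ for all $k\le t$.*

*Proof.* Let $P_k,P_k'$ be the laws of (ancestor index, new state) in the two runs. Given both pasts, make the $N$ draws independently from a maximal coupling of $P_k$ and $P_k'$. Couplings of particle systems of this kind appear in [3].

Call an index $i$ *shared* at time $k$ if its two draws coincide and their ancestor was shared at time $k-1$. The empty path is shared. Shared indices carry the same path in both runs. Write $T_k(\psi)=\sum_i\psi(X_k^i)$. We prove the following by induction on $k$.

1. There are constants $\eta_N\to0$ and events $\Omega_j$, $j\le k$, determined by time $j-1$, with $\mathbb P(\Omega_j)\to1$. On $\Omega_j$, the restrictions of $P_j,P_j'$ to shared ancestors satisfy $P_j'\ge(1-\eta_N)P_j$ and $P_j\ge(1-\eta_N)P_j'$.
2. For every positive finite $\psi$, we have $T_k'(\psi)/T_k(\psi)\to1$.

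Statement 1 is immediate for $k=1$. Suppose that it holds at $k$. For $j\le k$, consider the event that $\Omega_j$ occurs and particle $i$ of the ordinary run at time $j$ has a shared ancestor but is not itself shared. By maximality, this event has probability at most $\eta_N$, given both pasts and all the ordinary draws at time $j$.

The conditional law of each later ordinary step, given the joint history, depends only on the ordinary history. The same bound therefore holds conditionally on the *entire* ordinary run. That run determines its ancestral lines. A union bound along each line gives, with $\Omega=\bigcap_{j\le k}\Omega_j$,
$$\mathbb E\Big[1_\Omega\,\frac{\sum_{i\text{ not shared}}\psi(X_k^i)}{T_k(\psi)}\Big]\le k\eta_N.$$
The same argument applies with the runs exchanged. The shared parts of $T_k(\psi)$ and $T_k'(\psi)$ are equal, so statement 2 follows.

Now put $u=\widetilde w_kV_k$. The prescribed selection probability of particle $a$ is $u(X_k^a)/T_k(u)$, and a shared particle has the same proposal in both runs. On shared ancestors, $dP'_{k+1}/dP_{k+1}$ is therefore $T_k(u)/T_k'(u)$ times a factor in $[1-\varepsilon_N,1+\varepsilon_N]$. This proves statement 1 at $k+1$, after enlarging $\eta_N$.

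Finally, $S_k=T_k(\widetilde w_kV_k)/T_k(\widetilde w_k)$, so statement 2 gives the lemma. ∎

### B.2 Proof of Theorem 2.3.2

Define $G_k(\psi)=\sqrt{n_k}\{\lambda_k^N(\psi)-\pi_{k-1}^N(Q_k\psi)\}$. Since $h_0=0$, the usual telescoping decomposition [4] reads
$$Z_t\{\pi_t^N(\varphi)-\pi_t(\varphi)\}=\sum_{k=1}^tZ_{k-1}\,n_k^{-1/2}\,G_k(h_k).\tag{B.1}$$

Let $U_N=F_N(\log n_1,\dots,\log n_t)$, where the maps $F_N:\mathbb R^t\to\mathbb R^d$ have a common Lipschitz constant. We claim that along any subsequence on which $U_N\Rightarrow U$,
$$\big(G_1(h_1),\dots,G_t(h_t),U_N\big)\Rightarrow\big(\sqrt{v_1}\zeta_1,\dots,\sqrt{v_t}\zeta_t,U\big),\tag{B.2}$$
where the $\zeta_k$ are independent standard normal variables, independent of $U$. The argument is a change of measure in the spirit of Le Cam's third lemma [13].

*Step 1: truncation.* Fix $M$, and set
$$\psi_k=h_k1\{|\widetilde w_kh_k|\le M\},\qquad \xi_k=n_k^{-1/2}\{\widetilde w_k\psi_k-\rho_k^N(\widetilde w_k\psi_k)\}.$$
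Then $G_k(\psi_k)=\sum_i\xi_k(X_k^i)$, $\rho_k^N(\xi_k)=0$ and $|\xi_k|\le2Mn_k^{-1/2}$. Theorem 2.3.1 gives $S_{k-1}\to\pi_{k-1}(V_{k-1})\in(0,\infty]$, by truncating $V_{k-1}$ if the limit is infinite. Using (A.1) and the convention $1/\infty=0$,
$$N\rho_k^N(\xi_k^2)\to s_k:=\pi_k(\widetilde w_k\psi_k^2)-\frac{\pi_k(\psi_k)^2}{\pi_{k-1}(V_{k-1})}.$$

Choose constants $\varepsilon_N\to0$ such that $\mathbb P(\max_k2Mn_k^{-1/2}\le\varepsilon_N)\to1$. Redefine $\xi_k$ to be zero if $2Mn_k^{-1/2}>\varepsilon_N$ or $N\rho_k^N(\xi_k^2)>s_k+1$. This decision is $\mathcal F_{k-1}$-measurable and has probability tending to zero. Put $\bar G_k=\sum_i\xi_k(X_k^i)$.

We now have $\mathbb E\bar G_k^2\le s_k+1$. Also $\sum_i\xi_k(X_k^i)^2\to s_k$, because the conditional variance of this sum is at most $\varepsilon_N^2(s_k+1)$.

*Step 2: change of measure.* For $\theta\in\mathbb R^t$ and large $N$,
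$$D_N=\prod_{k=1}^t\prod_{i=1}^N\{1+\theta_k\xi_k(X_k^i)\}$$
is the likelihood ratio of a perturbed run to an ordinary run. Successive conditioning gives $\mathbb ED_N^2\le\exp\{\sum_k\theta_k^2(s_k+1)\}$, so the $D_N$ are uniformly integrable. Taylor expansion gives
$$\log D_N=\sum_k\big(\theta_k\bar G_k-\tfrac12\theta_k^2s_k\big)+o_P(1).$$

By Lemma B.1.1 and the Lipschitz assumption, $U_N$ has the same limit law in both runs. Thus $\mathbb E[D_NF(U_N)]\to\mathbb EF(U)$ for bounded continuous $F$. Every subsequential limit $(G,U)$ of the tight sequence $(\bar G,U_N)$ consequently satisfies
$$\mathbb E[e^{\theta\cdot G}F(U)]=e^{\sum_k\theta_k^2s_k/2}\;\mathbb EF(U)\qquad\text{for all }\theta\text{ and }F.$$
By uniqueness of Laplace transforms, the coordinates of $G$ are independent $\mathcal N(0,s_k)$ variables, independent of $U$.

*Step 3: removal of the truncation.* By (A.2),
$$\mathbb E[G_k(h_k-\psi_k)^2|\mathcal F_{k-1}]\le\pi_{k-1}^N\big(Q_k\{\widetilde w_k(h_k-\psi_k)^2\}\big)\to\pi_k\big(\widetilde w_k(h_k-\psi_k)^2\big).$$
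The limit vanishes as $M\to\infty$, since $v_k<\infty$. Moreover $s_k\to v_k$, since $\pi_k(h_k)=0$. This proves (B.2).

*Step 4: conclusion.* We have $v_t>0$, and $G_k(h_k)=0$ almost surely whenever $v_k=0$. Take $U_N$ to be the unit vector with coordinates $(v_k/n_k)^{1/2}/\Sigma_N$. This is a Lipschitz function of $(\log n_k)_k$, and every subsequence has a further subsequence on which it converges in distribution to some $U$.

Since every $Z_k\to1$, (B.1) and (B.2) show that the error divided by $\Sigma_N$ converges along that subsequence to $\sum_kU^{(k)}\zeta_k$. Conditionally on $U$, this is standard normal, which proves the first assertion. For the second, append the coordinate $\log(\Sigma_N/b_N)$ to $U_N$. Its Lipschitz constant does not depend on $b_N$, so the same argument applies. ∎

### B.3 Proof of Proposition 2.3.4

Suppose inductively that the APF is consistent at time $k<t$. Put
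$$A_k=n_k^{-1/\beta}\sum_i(\widetilde w_kV_k)(X_k^i).$$
For $s>0$, conditional independence gives $\mathbb E[e^{-sA_k}|\mathcal F_{k-1}]=\{1-\pi_{k-1}^N(J_{n_k})/N\}^N$, where
$$J_n=nV_{k-1}\int_0^\infty e^{-u}\,q_k\big(w_kV_k>un^{1/\beta}V_{k-1}/s\,\big|\,x_{k-1}\big)\,du.$$
The assumptions and dominated convergence give
$$J_n\le\Gamma(1-\beta)s^\beta V_{k-1}^{1-\beta}C_k,\qquad J_n\to J_\infty=\Gamma(1-\beta)s^\beta V_{k-1}^{1-\beta}c_k.$$
Hence $\sup_{n\ge m}|J_n-J_\infty|$ is $\pi_{k-1}$-integrable, and its integral vanishes as $m\to\infty$. Since $n_k\to\infty$, Theorem 2.3.1 implies $\pi_{k-1}^N(J_{n_k})\to\pi_{k-1}(J_\infty)$. Therefore
$$\mathbb E[e^{-sA_k}|\mathcal F_{k-1}]\to e^{-\kappa_ks^\beta},\qquad\kappa_k=\Gamma(1-\beta)\,\pi_{k-1}(V_{k-1}^{1-\beta}c_k)>0.$$
It follows that $A_1,\dots,A_k$ converge jointly in distribution to independent positive $\beta$-stable variables $A_1^\infty,\dots,A_k^\infty$.

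By definition, $n_{k+1}=Nn_k^{-r}\lambda_k^N(1)/A_k$, and $\lambda_k^N(1)\to1$. As $\gamma_{k+1}=1-r\gamma_k$, the ratio $n_{k+1}/N^{\gamma_{k+1}}$ converges in distribution to a product of powers of these stable variables. Since $\gamma_{k+1}>0$, the APF is consistent at time $k+1$, completing the induction.

The unique smallest exponent is $\gamma_2=2-1/\beta$. Thus $N^{\gamma_2}\Sigma_N^2\Rightarrow v_2A_1^\infty$. By Theorem 2.3.2 the scaled error converges to $(v_2A_1^\infty)^{1/2}\zeta$, whose characteristic function is $u\mapsto\exp\{-\kappa_1(v_2u^2/2)^\beta\}$. ∎

## C. Stochastic Volatility Proofs

Direct calculation from (3.1) gives
$$\log\widetilde w_k=\text{const}-\tfrac12y_k^2\{e^{-x_k}-e^{-m}(1-x_k+m)\},\tag{C.1}$$
where the expression in braces is nonnegative. Define
$$\Lambda_k(x)=\frac{\sigma^2y_{k+1}^4}8e^{-2\alpha x}-\frac{y_k^2}2e^{-x}-\frac{(2+\sigma^2)y_{k+1}^2}4e^{-\alpha x}.$$
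Then
$$g(y_k|x)V_k(x)\propto\exp\{\Lambda_k(x)-(1+\alpha)x/2\}.\tag{C.2}$$
Also, $\log(\widetilde w_kV_k)$ equals $\Lambda_k(x_k)$ plus an affine function of $x_k$ whose coefficients are continuous in $x_{k-1}$.

*Proof of Theorem 3.2.1(i).* Call $k<t$ *regular* if $0\le\alpha<1/2$, or if $\alpha=1/2$ and $\sigma^2y_{k+1}^4\le4y_k^2$. For regular $k$, the function $\Lambda_k$ is bounded above. The likelihoods are bounded because the observations are nonzero, so $p(x_k|y_{1:k-1})$ is at most a constant times the Gaussian prior density. By (C.2), $\pi_k(V_k)<\infty$. If every $k<t$ is regular, Theorem 2.3.3(i) gives consistency.

Otherwise let $k$ be the first index which is not regular. The APF is consistent at time $k$, and $n_k/N\to1/\pi_{k-1}(V_{k-1})>0$. For some $c>0$, we have $\Lambda_k(x)\ge e^{c|x|}$ far enough into one tail. This is the left tail if $\alpha\ge1/2$ and the right tail if $\alpha<0$.

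Let $I_N$ be a unit interval in that tail, at distance $(\log N)^{1/3}$ from the origin. Uniformly over $|x_{k-1}|\le1$, we have $q_k(I_N|x_{k-1})=N^{-o(1)}$. Hence
$$N\rho_k^N(|x_{k-1}|\le1,\ x_k\in I_N)\ge n_k\,\pi_{k-1}^N(V_{k-1}1\{|x_{k-1}|\le1\})\,N^{-o(1)}\to\infty,$$
with the restriction on $x_{k-1}$ omitted if $k=1$. With probability tending to one, some particle lies in this set. For large $N$ it satisfies $\widetilde w_kV_k\ge N^3$, since $\exp\{c(\log N)^{1/3}\}/\log N\to\infty$. By (C.1), $\sum_i\widetilde w_k(X_k^i)\le CN$, so $S_k\ge N^2/C$. Thus $n_{k+1}\to0$, and Theorem 2.3.1 gives inconsistency. ∎

*Proof of Theorem 3.2.1(ii).* The initial particles are independent Gaussian variables of variance $\sigma_1^2$. We use two classical facts about their extremes [9]. First, $x_*/\sqrt{2\log N}\to-\sigma_1$. Second, the gap between the two smallest, multiplied by $\sqrt{2\log N}/\sigma_1$, converges in distribution to a unit exponential variable. The first gives the stated order of $L_N$. The second shows that the gap exceeds $1/\log N$ with probability tending to one.

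The logarithm of the unnormalised selection weight is
$$\ell(x)=\log(w_1V_1)(x)=\Lambda_1(x)-\tfrac12(y_1^2+\alpha)x+\text{const}.$$
Since $2\alpha>1$, there are $c,K>0$ such that $-\ell'(x)\ge ce^{-2\alpha x}$ for $x\le-K$. Also, $\ell$ is bounded above on $[-K,\infty)$. With probability tending to one, every particle other than $x_*$ therefore satisfies
$$\ell(X_1^i)\le\ell(x_*+1/\log N)\le\ell(x_*)-\frac{ce^{-2\alpha(x_*+1)}}{\log N}\le\ell(x_*)-3\log N.$$
On this event, the probability that any of the $N$ draws selects another ancestor is at most $1/N$.

The largest absolute value of the Gaussian innovations used up to time $t$ is $O_P(\sqrt{\log N})=o_P(L_N)$. The proposal mean for an offspring of $x_*$ is $\alpha x_*+L_N-\sigma^2/2$. All states at time 2 are therefore $(1+o_P(1))L_N$, uniformly over particles. Since $a_k(m)$ is bounded for $m\ge0$, induction shows that all states at time $k$ are $(1+o_P(1))\alpha^{k-2}L_N$ for $2\le k\le t$. This proves the assertion about the filtered mean.

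For the likelihood, write $\lambda_k^N(1)=S_{k-1}N^{-1}\sum_i\widetilde w_k(X_k^i)$. We have $\lambda_1^N(1)\to1$ and
$$\log S_1=\ell(x_*)+O_P(\log N)=(1+o_P(1))\frac{L_N^2}{2\sigma^2}.$$
At time 2, $y_2^2e^{-m}/2=L_N/\sigma^2$. Thus (C.1) gives $\log\widetilde w_2(X_2^i)=-(1+o_P(1))L_N^2/\sigma^2$, uniformly in $i$. For $k\ge3$, both $\log V_{k-1}$ and $\log\widetilde w_k$ are $O_P(L_N)$ uniformly over particles. Summing the terms $\log\lambda_k^N(1)$ gives the result. ∎

*Proof of the remark.* The additional resampling is a step of the algorithm in section 2.2 whose first-stage and second-stage weights equal one and whose proposal copies the current state. Theorem 2.3.1 therefore applies to the two-stage filter.

Let $I_N=[-\log(\epsilon\log N)-1,\,-\log(\epsilon\log N)]$. Then $q_1(I_N)=N^{-o(1)}$. For a sufficiently small fixed $\epsilon>0$ and large $N$, (C.1) gives $w_1\ge N^{-1/4}$ on $I_N$. Hence $N\pi_1^N(I_N)\to\infty$, and with probability tending to one a particle in $I_N$ survives the additional resampling.

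Since $2\alpha>1$, this particle has $\log V_1\ge c(\epsilon\log N)^{2\alpha}\ge3\log N$ for large $N$. The average first-stage weight is then at least $N^2$, so condition (c) of Theorem 2.3.1 fails. ∎
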